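# Optimal Stopping from a Simulator in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of an optimal stopping problem with horizon $T$ is an expectation nested $T$ levels deep. When the process is available only through a simulator, known algorithms that approximate this value within $\varepsilon$ take time exponential in $T$ or in $1/\varepsilon$. We show that neither is necessary. For every process with rewards in $[0,1]$, the value can be estimated with $T\varepsilon^{-C}$ simulator calls and arithmetic operations, where $C$ is an absolute constant. No Markov property, smoothness or function class is assumed, and the linear dependence on $T$ is optimal. The algorithm uses coarse estimates of the value to replace the problem by a shorter one with a narrower range of rewards, and then repeats. We obtain polynomial-time near-optimal policies for stopping and for discounted Bayesian bandits with arbitrary independent arms.

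## 1 Introduction

Many learning problems ask when to stop: when to end an experiment, abandon a training run, or accept an offer. The relevant process often has no tractable description, although a generative model can extend any of its histories. The basic question is how many calls to that model are needed to decide well.

Backward induction alternates a maximum with a conditional expectation $T$ times. Sampling each expectation in turn costs exponentially much in $T$, and for general Markov decision processes this cost cannot be avoided (Kearns et al., 2002). Chen and Goldberg (2018) showed that stopping is easier. Their algorithm is polynomial in $T$ for each fixed $\varepsilon$. However, the degree of the polynomial grows like $1/\varepsilon$, and its coefficient is exponential in a power of $1/\varepsilon$. To our knowledge, it has remained open whether any algorithm is polynomial in both parameters.

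We give such an algorithm. Suppose that a problem must be solved to relative accuracy $\delta$. We show that value estimates of accuracy $\delta^{7/8}$ suffice to turn it into a problem that needs only relative accuracy $\delta^{7/8}$. The new problem can be simulated with overhead polynomial in $1/\delta$. When the reduction is repeated, the logarithms of the overheads form a geometric series, so the total cost stays polynomial. The resulting exponent $C$ is extremely large: the theorem settles tractability, but does not supply a practical method.

Section 2 describes the algorithm, Recursive Range Reduction (RRR). Section 3 shows that it is correct, and Section 4 bounds its cost. Section 5 treats policies, inexact simulators and unbounded rewards. Section 6 applies the result to bandits. Sections 7 and 8 discuss earlier work and remaining questions. All proofs are in the appendices.

**Preliminaries.** All spaces are standard Borel. We write $\mathrm{clip}(x)$ for the point of $[0,1]$ nearest to $x$. Stopping times never exceed the horizon. We use optional stopping, Hoeffding's inequality, and the existence of optimal stopping times at finite horizon. Histories are handled by pointers, and arithmetic has unit cost.

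## 2 The Construction

Let $w_0,w_1,\dots,w_T$ be random histories, each recording its time and all earlier histories. We assume:

**(i)** Each history $w$ has an observable reward $Z(w)\in[0,1]$.

**(ii)** Given any history $w_t$ already seen, with $t<T$, one call to the simulator returns an independent draw of $w_{t+1}$.

The value function is
$$V(w_T)=Z(w_T),\qquad V(w_t)=\max\{Z(w_t),\ \mathbb E[V(w_{t+1})\mid w_t]\}.$$
It is a supermartingale that dominates $Z$, and $V(w_0)=\sup_\tau\mathbb E Z(w_\tau)$. Any history can serve as the starting point $w_0$.

### 2.1 Recursive Range Reduction

**Chains.** A *chain* of length $n$ is a random sequence of nodes $v_0,\dots,v_n$, each recording its predecessors. The first node may be random. A *completion* of $v_t$ is a fresh draw of the rest of the sequence given $v_t$. A fresh draw of the whole sequence also counts as a completion.

We enlarge a chain by computing a *label* at each node from that node, earlier labels and fresh randomness. This computation may draw further completions. Labels reveal nothing about the future of the underlying chain beyond what its current node reveals. Supermartingales and stopping times therefore remain so after enlargement. To complete an enlarged chain, we complete the underlying chain once and compute the missing labels in order.

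In a *stopping chain*, each node carries three observable items: a reward $R\in[0,1]$, an original history $w$, and an offset $o\in\mathbb R$. The original process is a stopping chain with $R=Z$ and $o=0$.

**Checkpoints.** Let $H_t\in[0,1]$ be observable on a chain, and let $m\ge1$ be an integer. The *level* at time $t$ is $\ell_t=\lfloor mH_t\rfloor$. Time $t$ is *final* on a path if $\ell_s<\ell_t$ for every $s>t$.

At each node $v_t$, draw $m$ completions. Label $t$ an *$m$-checkpoint for $H$* if $t$ is final on at least one of them. Time $n$ is always a checkpoint.

Let $\mathcal F_t$ contain $v_t$ and the labels before time $t$. Let $\mathcal G_t$ also contain the label at time $t$. Both filtrations define chains, and $\mathcal F_t\subseteq\mathcal G_t\subseteq\mathcal F_{t+1}$.

**Shortening.** Given a stopping chain $\mathcal P$ and $\rho\in(0,1)$, compute $m$-checkpoints for its reward, with $m=\lceil6\rho^{-24}\rceil$. Put $u_0=0$. Let $u_i$ be the $i$-th checkpoint after time $0$, or $n$ if there is none. The stopping chain $\mathrm{Shorten}(\mathcal P,\rho)$ consists of the $\mathcal G$-nodes at times $u_0,\dots,u_{2m^3}$, with their rewards, histories and offsets.

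**Parameters.** Fix $\varepsilon\in(0,1/2)$ and set
$$\rho_*=10^{-55},\qquad \rho_0=\varepsilon^{1/8},\qquad \rho_{j+1}=\rho_j^{7/8},\qquad \lambda_j=\varepsilon\rho_j^{-8}.$$
Then $\lambda_0=1$ and $\lambda_{j+1}=\lambda_j\rho_j$. One unit of reward at stage $j$ represents $\lambda_j$ original units. Let $J$ be the first index with $\rho_J>\rho_*$. Each $\rho_j$ with $j<J$ is at most half the next, so $\sum_{j<J}\rho_j\le2\rho_*$.

**Narrowing.** Let $\mathcal P_j$ be a stopping chain of length $n$, where $j<J$. Write
$$\rho=\rho_j,\quad \lambda=\lambda_j,\quad \eta=\rho^6,\quad \zeta=\rho^{24},\quad K=\lceil D\rho^{-49}\rceil,$$
with the absolute constant $D$ fixed in Section 2.2. We construct $\mathrm{Narrow}(\mathcal P_j)$ by adding four layers of labels.

1. *Coarse values.* At each node, let $\hat V$ be the median of $K$ independent recursive calls $\mathrm{RRR}(w,\varepsilon/\rho)$. Set $\hat Y=\mathrm{clip}((\hat V-o)/\lambda)$.

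2. *Checkpoints.* On the resulting chain, compute $\lceil\rho^{-2}\rceil$-checkpoints for $\hat Y$. For $t<n$, let $t^+$ be the first checkpoint after $t$.

3. *Cutoff.* At each checkpoint $t<n$, estimate $\mathbb E[\hat Y_{t^+}\mid\mathcal G_t]$ by an average $\hat b_t$ over $K$ completions. Add $\hat a_t=\hat Y_t-\hat b_t+3\eta$ to the label at $t$, and hence to $\mathcal G_t$ and $\mathcal F_{t+1}$. Let $\sigma$ be the first checkpoint $t<n$ with
$$\sum_{\text{checkpoints }u\le t}\hat a_u>\rho/2,$$
or $n$ if there is none.

4. *Centering.* At each $\mathcal F$-node, estimate the martingale $O_t=\mathbb E[\hat Y_\sigma\mid\mathcal F_t]$ by an average $\hat O_t$ over $K$ completions.

The new chain consists of the $\mathcal F$-nodes together with the labels $\hat O$. Its rewards, histories and offsets are
$$R'_t=\mathbf 1\{t\le\sigma\}\,\mathrm{clip}\!\left(\frac{R_t-\hat O_t-\zeta+\eta}{\rho}\right),\qquad w'_t=w_{t\wedge\sigma},\qquad o'_t=o_{t\wedge\sigma}+\lambda(\hat O_t-\eta).$$
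Here $w_t$ and $o_t$ denote the items carried by node $t$ of $\mathcal P_j$. The new items are observable because $\{t\le\sigma\}\in\mathcal F_t$.

> **Algorithm 1: $\mathrm{RRR}(w_0,\varepsilon)$**
>
> 1. Let $\mathcal P_0=\mathrm{Shorten}(\text{original process from }w_0,\ \rho_0)$.
> 2. For $j=0,\dots,J-1$:
>    - Let $\mathcal P_{j+1}=\mathrm{Shorten}(\mathrm{Narrow}(\mathcal P_j),\rho_{j+1})$.
>    - Let $c_j$ be the average of $K$ independent draws of $\hat Y_\sigma$ at stage $j$.
> 3. Estimate the optimal stopping value of $\mathcal P_J$ by sparse sampling, obtaining $\hat s$.
> 4. Return $\sum_{j<J}\lambda_j(c_j-\rho_j^6)+\lambda_J\hat s$.

The chains are never stored in full. Each is a procedure that produces completions on demand.

### 2.2 Sparse Sampling: the Base Case

Sparse sampling draws $M$ initial nodes and $M$ children of every nonterminal node. It runs backward induction on the sampled trees and averages over their roots (Broadie and Glasserman, 1997; Kearns et al., 2002). The maximum is 1-Lipschitz, so each average adds at most $1/(2\sqrt M)$ to the root mean square error.

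On $\mathcal P_J$, whose length is $n_J$, we take $M=\lceil32(n_J+1)^2\rho_J^{-16}\rceil$. By Chebyshev's inequality, the error is at most $\rho_J^8/4$ with probability at least $7/8$.

Since $\rho_J>\rho_*$, both $n_J$ and $M$ are bounded by absolute constants. Fix an integer $d\ge1$ such that $D=\rho_*^{-d}$ bounds the number of completions used in this step.

## 3 Consistency

We compare each chain with a supermartingale that the algorithm need not be able to compute.

**Definition 3.1.** A *certificate* for a stopping chain is a supermartingale $Y$ with $R\le Y\le1$ at every node. Its *gap* is $\mathbb EY_0-\sup_\tau\mathbb ER_\tau\ge0$. Its *distortion at scale $\lambda$* is the supremum over nodes of $|Y-(V(w)-o)/\lambda|$.

A small gap means that solving the chain determines $\mathbb EY_0$. A small distortion means that an estimate of $V$ gives an estimate of $Y$. On the original process, $V$ is a certificate with zero gap and zero distortion at scale $1$.

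**Proposition 3.2.** *Shortening with parameter $\rho$ takes a certificate to a certificate. It preserves $\mathbb EY_0$, does not increase the distortion, and increases the gap by at most $\rho^{24}/2$.*

To separate the construction from sampling errors, define the *ideal run* of Algorithm 1 as follows. Each median $\hat V$ at stage $j$ is immediately replaced by the nearest number within $\varepsilon/\rho_j$ of $V(w)$. Each average $\hat b_t$, $\hat O_t$ or $c_j$ is replaced by the nearest number within $\rho_j^{24}$ of the expectation it estimates.

These expectations refer to the ideal chains. They are well defined because each average samples a chain constructed before it. The recursive calls and the sparse sampling step are not altered.

**Proposition 3.3.** *In the ideal run, let $j<J$. Suppose that $\mathcal P_j$ has a certificate $Y$ whose gap and distortion at scale $\lambda_j$ are at most $\rho_j^{24}$. Then $\mathrm{Narrow}(\mathcal P_j)$ has a certificate $Y'$ whose gap and distortion at scale $\lambda_{j+1}$ are at most $\rho_{j+1}^{24}/2$. Moreover,*
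$$\mathbb EY_0=\rho_j\,\mathbb EY'_0+\mathbb E\hat Y_\sigma-\rho_j^6. \tag{1}$$

*Remark 1.* The coarse values have errors much larger than the permitted gap. They can still be used because $O$ is a martingale whatever those errors are. Subtracting it shifts the expected reward of every stopping time by the same amount.

**Theorem 3.4 (Consistency).** *For every history $w_0$ and every $\varepsilon\in(0,1/2)$, the output of $\mathrm{RRR}(w_0,\varepsilon)$ is within $\varepsilon$ of $V(w_0)$ with probability at least $3/4$.*

## 4 Sample Efficiency

**Theorem 4.1.** *There is an absolute constant $C$ such that, under (i) and (ii), for all $\varepsilon,\beta\in(0,1/2)$, the value of any given history can be estimated within $\varepsilon$, with probability at least $1-\beta$, using at most*
$$T\,\varepsilon^{-C}\log(1/\beta)$$
*simulator calls and arithmetic operations.*

*Remark 2.* The expected cost $Q$ of RRR satisfies
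$$Q(\varepsilon)\le T\varepsilon^{-O(1)}+\sum_{j<J}\rho_j^{-B}\,Q(\varepsilon/\rho_j)$$
for an absolute constant $B$. Thus there are many calls at coarse accuracy, but only boundedly many at accuracy comparable to $\varepsilon$. Since $B$ does not depend on the cost of those calls, the recurrence has a polynomial solution.

**Proposition 4.2.** *Let $\varepsilon<1/8$. An algorithm that observes only the rewards of simulated histories needs $\Omega(T/\varepsilon^2)$ calls in the worst case to estimate the value within $\varepsilon$ with probability $3/4$.*

RRR observes nothing but rewards, so its dependence on $T$ is optimal in this model.

## 5 Stability

Errors in the value estimates do not accumulate when the estimates are used to act.

**Proposition 5.1.** *At each time $t<T$, compute an estimate $\hat V_t$ of $V(w_t)$ with accuracy $\varepsilon/4$ and failure probability $\varepsilon/(2T)$. Stop when $Z(w_t)\ge\hat V_t-\varepsilon/4$, or at time $T$. This policy has expected reward at least $V(w_0)-\varepsilon$.*

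Assumptions (i) and (ii) can also be relaxed.

**Proposition 5.2.** *(a) Suppose that each simulated transition is within $\alpha$ of the true one in total variation. Then the error in Theorem 4.1 grows by at most $T\alpha$.*

*(b) Suppose that rewards are real and $\mathbb E\max_t|Z(w_t)|^p\le1$ for a fixed $p>1$. Then $V(w_0)$ can be estimated within $\varepsilon$ at cost $T\,\mathrm{poly}(1/\varepsilon)\log(1/\beta)$.*

## 6 Bayesian Bandits: an Application

Consider $k$ independent arms, each with its own history and simulator. Pulling an arm extends only its history and pays a reward in $[0,1]$. Rewards are discounted by $\gamma<1$.

For a Bayesian arm, the simulator samples the posterior predictive distribution. The prior may be nonparametric, and the arm need not have a finite-dimensional sufficient statistic.

**Corollary 6.1.** *There is a policy whose expected discounted reward is within $\varepsilon$ of optimal and which uses $\mathrm{poly}(k,1/\varepsilon,1/(1-\gamma))$ simulator calls and operations per decision.*

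For independent arms, efficient posterior prediction is therefore enough for efficient, nearly Bayes-optimal exploration.

## 7 Related Work

The closest result is that of Chen and Goldberg (2018). They expand the value in a series whose first $k$ terms need $k$ levels of nesting and leave error $O(1/k)$. Regression methods (Longstaff and Schwartz, 2001; Tsitsiklis and Van Roy, 2001) avoid nesting, but their accuracy depends on a chosen function class.

Rainforth et al. (2018) analyze how nested Monte Carlo deteriorates with depth. Multilevel estimators recover nearly the usual Monte Carlo rate at fixed depth, with constants that grow at least exponentially in the depth (Zhou et al., 2023; Syed and Wang, 2023). Theorem 4.1 removes this dependence for stopping, at the price of a worse exponent in $\varepsilon$.

Several ingredients of our proof are classical. Subtracting a martingale from the rewards is the basis of dual methods (Davis and Karatzas, 1994; Rogers, 2002; Haugh and Kogan, 2004). Andersen and Broadie (2004) estimate such a martingale by inner simulation. Approximating the drift of a supermartingale on a coarse grid goes back to proofs of the Doob–Meyer decomposition (Rao, 1969), and Lemma A.2 is the energy inequality (Meyer, 1966). Combining many coarse calls with few accurate ones is the principle of multilevel Monte Carlo (Giles, 2008) and multilevel Picard iteration (E et al., 2021). Our contribution is a joint reduction of range and horizon whose overhead depends only on the current relative accuracy.

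Corollary 6.1 uses the index theorem of Gittins (1979). The robustness of index policies to approximation was studied by Glazebrook (1982).

## 8 Conclusions

Optimal stopping from a simulator takes time linear in the horizon and polynomial in the inverse accuracy, with no structural assumption on the process. We have not determined the best exponent of $1/\varepsilon$. Our lower bound is $2$, and our upper bound is enormous, mainly because of the base case. It also remains open whether a similar theorem holds for two-player stopping games.

## A Proofs of the Consistency Results

### A.1 Proof of Proposition 3.2

**Lemma A.1.** *The $m$-checkpoints for $H$ have the following properties.*

*(a) Given $\mathcal F_t$, the expected number of checkpoints at or after $t$ is at most $m(m+1)$.*

*(b) For each $\mathcal F$-stopping time $\tau$, there is a $\mathcal G$-stopping time $\tau'\ge\tau$ that is always a checkpoint and satisfies $\mathbb E[H_{\tau'}\mid\mathcal F_\tau]\ge H_\tau-2/m$.*

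*(c) On the original process, a completion with all its checkpoint labels takes at most $T(1+m(m+1))$ simulator calls in expectation.*

*Proof.* Let $h_t=\Pr(t\text{ is final}\mid v_t)$. Given $\mathcal F_t$, time $t$ is a checkpoint with probability $1-(1-h_t)^m\le mh_t$. Final times on a path have distinct levels, so there are at most $m+1$ of them. This proves (a).

For (b), let $q_t$ be the probability, given $\mathcal F_t$, that no checkpoint $s\ge t$ has $\ell_s\ge\ell_t$. We prove $q_t\le1/(m+1)$ by backward induction, starting from $q_n=0$.

The event in question requires that $t$ is not a checkpoint, which is conditionally independent of the future. It also requires either that $t$ is final, or that the corresponding event occurs at the first $r>t$ with $\ell_r\ge\ell_t$. Hence
$$q_t\le(1-h_t)^m\left(h_t+\frac{1-h_t}{m+1}\right)=\frac{(1-h_t)^m(1+mh_t)}{m+1}\le\frac1{m+1}.$$
Let $\tau'$ be the first checkpoint $s\ge\tau$ with $\ell_s\ge\ell_\tau$, or $n$ if there is none. In the first case $H_{\tau'}\ge H_\tau-1/m$. The second case has conditional probability at most $1/(m+1)$. This proves (b).

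For (c), a test of finality at $t$ can end at the first later time whose level is at least $\ell_t$. Call this time $r_t$, with $r_t=T$ if there is none. On a given path, the intervals $[t,r_t)$ that start at the same level are disjoint. So $\sum_t(r_t-t)\le(m+1)T$. Each of the $m$ tests at $t$ has the same conditional expected length as $r_t-t$. The path itself costs at most $T$ calls. ∎

*Proof of Proposition 3.2.* By optional stopping, $Y_{u_i}$ is a supermartingale. Only the claim about the gap needs an argument.

Apply Lemma A.1(b) to an optimal stopping time $\tau$, with $H=R$. The shortened chain can stop at $\tau'$ unless there are more than $2m^3$ checkpoints. By (a) and Markov's inequality, that event has probability at most $1/m$. The total loss is at most $3/m\le\rho^{24}/2$. ∎

### A.2 Proof of Proposition 3.3

We work in the ideal run, with the notation of the narrowing step. The distortion bound gives
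$$|\hat Y-Y|\le\frac{\varepsilon}{\rho\lambda}+\rho^{24}=\rho^7+\rho^{24}\le\eta.$$
At a checkpoint $t<n$, put $a_t=Y_t-\mathbb E[Y_{t^+}\mid\mathcal G_t]\ge0$. Since $\zeta\le\eta$,
$$a_t\le\hat a_t\le a_t+6\eta. \tag{2}$$

Write $\bar t$ for the first checkpoint at or after $t$. For an $\mathcal F$-stopping time $\tau$, take $\tau'$ from Lemma A.1(b) with $H=\hat Y$. Then $\bar\tau\le\tau'$, so
$$\mathbb E[Y_{\bar\tau}\mid\mathcal F_\tau]\ge\mathbb E[Y_{\tau'}\mid\mathcal F_\tau]\ge Y_\tau-2\rho^2-2\eta\ge Y_\tau-3\rho^2. \tag{3}$$

**Lemma A.2.** *Let $x_t\ge0$ be adapted to $\mathcal G$, and suppose that $\mathbb E[\sum_{u\ge t}x_u\mid\mathcal G_t]\le b$ for all $t$. Then $\mathbb E(\sum_tx_t)^p\le p!\,b^p$ for every positive integer $p$.*

*Proof.* We have $(\sum_tx_t)^p\le p!\sum_{t_1\le\dots\le t_p}x_{t_1}\cdots x_{t_p}$. Conditioning on $\mathcal G_{t_{p-1}}$ bounds the innermost sum by $b$. Repeat for the remaining sums. ∎

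The next lemma shows that $\sigma$ comes early enough to narrow the range, yet rarely precedes optimal stopping.

**Lemma A.3.** *(a) On $\{t\le\sigma\}$, we have $0\le Y_t-\mathbb E[Y_\sigma\mid\mathcal F_t]\le\rho/2+3\rho^2$.*

*(b) An optimal stopping time $\tau$ of $\mathcal P_j$ satisfies $\Pr(\tau>\sigma)\le\rho^{22}+22!\,(32\rho)^{22}$.*

*Proof.* (a) The lower bound is optional stopping. Since $\sigma$ is a checkpoint and a $\mathcal G$-stopping time, telescoping gives
$$\mathbb E[Y_{\bar t}-Y_\sigma\mid\mathcal F_t]=\mathbb E\Big[\sum_{\text{checkpoints }u\in[t,\sigma)}a_u\ \Big|\ \mathcal F_t\Big].$$
By (2) and the definition of $\sigma$, the sum is at most $\rho/2$. Now apply (3) at time $t$.

(b) Define the predictable nondecreasing process
$$A_t=\sum_{s<t}\big(Y_s-\mathbb E[Y_{s+1}\mid v_s]\big),$$
so that $Y+A$ is a martingale. Since $R\le Y$,
$$\mathbb EA_\tau=\mathbb EY_0-\mathbb EY_\tau\le\rho^{24}.$$
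Let $\kappa$ be the first $t<n$ with $A_{t+1}>\rho^2$, or $n$ if there is none. It is a stopping time of $\mathcal P_j$, and $A_\kappa\le\rho^2$. By Markov's inequality,
$$\Pr(\tau>\kappa)\le\Pr(A_\tau>\rho^2)\le\rho^{22}. \tag{4}$$

Let $x_t=\hat a_t$ if $t$ is a checkpoint with $t<\kappa$, and let $x_t=0$ otherwise. On $\{t<\kappa\}$, the information in $\mathcal G_t$ is contained in $\mathcal F_\kappa$. On this event, telescoping and (3) give
$$
\begin{aligned}
\mathbb E\Big[\sum_{\text{checkpoints }u\in[t,\kappa)}a_u\ \Big|\ \mathcal G_t\Big]
&=\mathbb E[Y_{\bar t}-Y_{\bar\kappa}\mid\mathcal G_t]\\
&\le\mathbb E[Y_t-Y_\kappa\mid\mathcal G_t]+\mathbb E[Y_\kappa-Y_{\bar\kappa}\mid\mathcal G_t]\\
&\le\rho^2+3\rho^2.
\end{aligned}
$$
By Lemma A.1(a), with $m=\lceil\rho^{-2}\rceil$, the expected number of checkpoints from $t$ onward, given $\mathcal G_t$, is at most $1+m(m+1)\le2\rho^{-4}$. So (2) yields
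$$\mathbb E\Big[\sum_{u\ge t}x_u\ \Big|\ \mathcal G_t\Big]\le4\rho^2+12\eta\rho^{-4}=16\rho^2.$$
On $\{t\ge\kappa\}$ the sum is zero, and the same bound holds.

If $\sigma<\kappa$, then $\sum_tx_t>\rho/2$. Lemma A.2 with $p=22$ and Markov's inequality give $\Pr(\sigma<\kappa)\le22!\,(32\rho)^{22}$. Together with (4), this proves (b). ∎

*Proof of Proposition 3.3.* Define
$$Y'_t=\frac{Y_{t\wedge\sigma}-O_t+\eta}{\rho}.$$
The process $Y_{t\wedge\sigma}$ is a $\mathcal G$-supermartingale and is adapted to $\mathcal F$, so it is an $\mathcal F$-supermartingale. Since $O$ is an $\mathcal F$-martingale, $Y'$ is a supermartingale. Taking expectations at $t=0$ gives (1).

*Range.* For $t\le\sigma$, Lemma A.3(a) and $|\hat Y-Y|\le\eta$ place the numerator in $[0,\rho/2+3\rho^2+2\eta]$. For $t>\sigma$, we have $O_t=\hat Y_\sigma$, and the numerator lies in $[0,2\eta]$. Thus $0\le Y'\le1$. Also $R\le Y$ and $\hat O_t+\zeta\ge O_t$, so $R'\le Y'$.

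*Distortion.* The definitions of $w'$ and $o'$ give
$$\left|Y'_t-\frac{V(w'_t)-o'_t}{\lambda\rho}\right|\le\frac{\rho^{24}+\zeta}{\rho}=2\rho^{23}\le\frac{\rho^{21}}2.$$

*Gap.* Let $\tau$ be optimal for $\mathcal P_j$. Then
$$\mathbb EY'_0-\mathbb EY'_\tau=\frac{\mathbb EY_0-\mathbb EY_{\tau\wedge\sigma}}{\rho}\le\frac{\mathbb EY_0-\mathbb EY_\tau}{\rho}.$$
On $\{\tau\le\sigma\}$, we have $Y'_\tau-R'_\tau\le(Y_\tau-R_\tau+2\zeta)/\rho$. Elsewhere this difference is at most $1$. By Lemma A.3(b),
$$\mathbb EY'_0-\mathbb ER'_\tau\le3\rho^{23}+\rho^{22}+22!\,(32\rho)^{22}\le\frac{\rho^{21}}2,$$
because $22!\,32^{22}<2\cdot10^{54}$ and $\rho\le10^{-55}$. Finally, $\rho^{21}=\rho_{j+1}^{24}$. ∎

### A.3 Proof of Theorem 3.4

We first count the estimates made by one invocation, excluding those made inside its recursive calls.

**Lemma A.4.** *Let $B=41d+4888$ and $j<J$. In both the real and the ideal run, each of the following is at most $\rho_j^{-B}$: the number of completions of $\mathcal P_j$, the number of medians and averages at stage $j$, and the number of recursive calls at stage $j$.*

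*Proof.* The chain $\mathcal P_j$ has length $n_j\le700\rho_j^{-72}$. Writing $K_j$ for the sample size at stage $j$, put
$$S_j=1+(n_j+1)K_j\le D\rho_j^{-122}\le\rho_j^{-(d+122)}.$$

Adding coarse values needs no extra completions. Four further layers lead to $\mathcal P_{j+1}$: checkpoints, cutoff, centering and shortening. Each draws at most $K_j$ extra completions per node. So one completion of any of these layers uses at most $S_j$ completions of the preceding layer.

Let $N_j$ be the total number of completions of $\mathcal P_j$. Including the computation of $c_j$,
$$N_j\le S_j^4N_{j+1}+K_jS_j^2\le2S_j^4N_{j+1},\qquad 1\le N_J\le D.$$
At stage $j$ there are at most $(n_j+1)N_j$ medians, each making $K_j$ recursive calls, and at most $2N_j+1$ averages. All three quantities in the statement are therefore at most
$$S_jN_j\le D\prod_{i=j}^{J-1}2S_i^5\le\rho_j^{-d}\prod_{i=j}^{J-1}\rho_i^{-(5d+611)}.$$
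Since $\rho_i=\rho_j^{(7/8)^{i-j}}$, we have $\prod_{i=j}^{J-1}\rho_i\ge\rho_j^8$. The bound follows. ∎

*Proof of Theorem 3.4.* We use induction on $\lceil\log_2(1/\varepsilon)\rceil$. If $J=0$, there are no recursive calls. Otherwise, every recursive accuracy $\varepsilon/\rho_j$ lies in $[2\varepsilon,1/2)$, so the induction hypothesis applies to it.

By Hoeffding's inequality, a given median in the ideal run needs replacement with conditional probability at most $e^{-K_j/8}$. For an average, the bound is $2e^{-2K_j\rho_j^{48}}$. Both are at most $2e^{-D/\rho_j}$.

Couple the real and ideal runs through their randomness. They agree until a replacement changes a value. By Lemma A.4, the probability that this ever happens is at most
$$\sum_{j<J}2\rho_j^{-B}e^{-D/\rho_j}\le\sum_{j<J}2e^{-(D-B)/\rho_j}\le\sum_{j<J}2\rho_j<\frac18,$$
where we used $D=10^{55d}\ge B+1$.

In the ideal run, Propositions 3.2 and 3.3 give each $\mathcal P_j$ a certificate $Y^{(j)}$ with gap and distortion at most $\rho_j^{24}$. Iterating (1),
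$$V(w_0)=\sum_{j<J}\lambda_j\big(\mathbb E\hat Y^{(j)}_\sigma-\rho_j^6\big)+\lambda_J\,\mathbb EY^{(J)}_0.$$
The output differs from this expression through three errors.

- The estimates $c_j$ contribute at most $\sum_{j<J}\lambda_j\rho_j^{24}=\varepsilon\sum_{j<J}\rho_j^{16}\le\varepsilon/4$.
- The last gap contributes at most $\varepsilon\rho_J^{16}\le\varepsilon/4$. Indeed, $\rho_J^{16}=\varepsilon^2$ if $J=0$, and $\rho_J\le\rho_*^{7/8}$ otherwise.
- Sparse sampling contributes at most $\lambda_J\rho_J^8/4=\varepsilon/4$, except with probability $1/8$.

The real run thus has error at most $\varepsilon$ with probability at least $3/4$. ∎

## B Proofs on Sample Efficiency

### B.1 Proof of Theorem 4.1

Let $Q(\varepsilon)$ be the supremum, over starting histories, of the expected number of simulator calls made by RRR.

The first shortening uses $m\le7\varepsilon^{-3}$. By Lemma A.1(c), a completion of $\mathcal P_0$ from any node costs at most $60T\varepsilon^{-6}$ calls in expectation. There are at most $D\varepsilon^{-B}$ such completions, including when $J=0$. Lemma A.4 gives
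$$Q(\varepsilon)\le60DT\varepsilon^{-(B+6)}+\sum_{j<J}\rho_j^{-B}Q(\varepsilon/\rho_j).$$
Since $\sum_{j<J}\rho_j^6\le1/2$, induction yields
$$Q(\varepsilon)\le120DT\varepsilon^{-(B+6)}.$$
Outside recursive calls, stage $j$ performs $O(S_jN_j)=O(\rho_j^{-B})$ further operations. The same recurrence therefore bounds the running time, up to a constant factor.

Abort a run once its cost exceeds twelve times the bound on its expected cost. By Markov's inequality and Theorem 3.4, the run still succeeds with probability at least $2/3$. The median of $O(\log(1/\beta))$ independent runs succeeds with probability at least $1-\beta$. As $\varepsilon<1/2$, all constant factors can be absorbed into $\varepsilon^{-C}$. ∎

### B.2 Proof of Proposition 4.2

Let the first transition draw a hidden bit with mean $1/2+2\varepsilon$ or $1/2-2\varepsilon$. All later transitions are deterministic. The reward is zero before time $T$ and equals the bit at time $T$.

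An $\varepsilon$-accurate estimate distinguishes the two means. Their relative entropy per bit is $O(\varepsilon^2)$, so this needs $\Omega(\varepsilon^{-2})$ independent bits. Observing each new bit takes $T$ calls. ∎

## C Proofs on Stability and Bandits

### C.1 Proof of Proposition 5.1

First suppose that each estimate is replaced by the nearest number within $\varepsilon/4$ of its target. Whenever the policy continues, $Z(w_t)<V(w_t)$, and hence $V(w_t)=\mathbb E[V(w_{t+1})\mid w_t]$. So $V$ is a martingale until the policy stops. At that time $Z\ge V-\varepsilon/2$.

This policy earns at least $V(w_0)-\varepsilon/2$. The actual policy differs from it with probability at most $\varepsilon/2$. ∎

### C.2 Proof of Proposition 5.2

(a) Values lie in $[0,1]$. Each step of backward induction therefore increases the largest difference between the two value functions by at most $\alpha$.

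(b) Truncate the rewards to $[-L,L]$, where $L=(2/\varepsilon)^{1/(p-1)}$. The expected reward of any stopping time changes by at most $L^{1-p}=\varepsilon/2$. Rescale to $[0,1]$ and apply Theorem 4.1 with accuracy $\varepsilon/(4L)$. ∎

### C.3 Proof of Corollary 6.1

Let $r_1,r_2,\dots$ be the future rewards of one arm. Its index is
$$\nu=\sup_{\tau\ge1}\frac{\mathbb E\sum_{t=1}^{\tau}\gamma^{t-1}r_t}{\mathbb E\sum_{t=1}^{\tau}\gamma^{t-1}},$$
where $\tau$ may now be unbounded. The index theorem states that always pulling an arm of largest index is optimal (Gittins, 1979). Put $L=1/(1-\gamma)$ and $\alpha=\varepsilon/(5L^2)$.

The function
$$\phi(x)=\sup_{\tau\ge1}\mathbb E\sum_{t=1}^{\tau}\gamma^{t-1}(r_t-x)$$
vanishes at $\nu$ and decreases at rate at least $1$. For $x\in[0,1]$, truncating at horizon $O(L\log(L/\alpha))$ changes it by at most $\alpha/2$. The truncated quantity is a stopping value with rewards in $[-L,L]$, where time $0$ is assigned reward $-L$.

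Theorem 4.1 thus estimates $\phi(x)$ within $\alpha$ at polynomial cost. The estimate has the correct sign whenever $|x-\nu|>\alpha$, so bisection finds $\nu$ within $2\alpha$. Do this for all arms, with total failure probability $\alpha$, and pull the arm with the largest estimate. On success, its index is within $4\alpha$ of the largest.

Now add a subsidy of $4\alpha L$ to the next pull of that arm only. Its index rises by at least $4\alpha$, so pulling it is optimal in the subsidized problem. The subsidy cannot lower the optimal value. In the original problem, pulling this arm and then acting optimally therefore loses at most $4\alpha L$.

A failed estimate loses at most $L$, so the expected loss per decision is at most $5\alpha L$. Summing these losses with discount $\gamma$ gives at most $5\alpha L^2=\varepsilon$. ∎

## References

Andersen, L. and Broadie, M. (2004). Primal-dual simulation algorithm for pricing multidimensional American options. *Management Science*.

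Broadie, M. and Glasserman, P. (1997). Pricing American-style securities using simulation. *Journal of Economic Dynamics and Control*.

Chen, Y. and Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Davis, M. H. A. and Karatzas, I. (1994). A deterministic approach to optimal stopping. In *Probability, Statistics and Optimisation*. Wiley.

E, W., Hutzenthaler, M., Jentzen, A. and Kruse, T. (2021). Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differential Equations and Applications*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*.

Glazebrook, K. D. (1982). On the evaluation of suboptimal strategies for families of alternative bandit processes. *Journal of Applied Probability*.

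Haugh, M. B. and Kogan, L. (2004). Pricing American options: a duality approach. *Operations Research*.

Kearns, M., Mansour, Y. and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.

Longstaff, F. A. and Schwartz, E. S. (2001). Valuing American options by simulation: a simple least-squares approach. *Review of Financial Studies*.

Meyer, P.-A. (1966). *Probability and Potentials*. Blaisdell.

Rainforth, T., Cornish, R., Yang, H., Warrington, A. and Wood, F. (2018). On nesting Monte Carlo estimators. *ICML*.

Rao, K. M. (1969). On decomposition theorems of Meyer. *Mathematica Scandinavica*.

Rogers, L. C. G. (2002). Monte Carlo valuation of American options. *Mathematical Finance*.

Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.

Tsitsiklis, J. N. and Van Roy, B. (2001). Regression methods for pricing complex American-style options. *IEEE Transactions on Neural Networks*.

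Zhou, Z., Wang, G., Blanchet, J. and Glynn, P. W. (2023). Unbiased optimal stopping via the MUSE. *Stochastic Processes and their Applications*.
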